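# A Converse for the Likelihood Encoder with Arbitrary Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood encoder of Song, Cuff and Poor achieves the rate-distortion function with a random codebook. We bound what it can achieve with *any* codebook, for finite memoryless sources, when the mutual information of its test channel does not exceed the rate.

For the equiprobable source with Hamming distortion and symmetric test channels, we determine the asymptotic optimum over all codebooks. The best tail of the distortion is half-normal, the best redundancy at distortion $D$ is $(1+o(1))\sqrt{2D(1-D)/(\pi n)}$, and the best excess-distortion exponent is the Chernoff exponent of the optimal test channel.

For general sources satisfying a support and rank condition, with any test channel that also meets the target distortion, every codebook has redundancy $\Omega(n^{-2/3})$. A single-letter condition raises this to the exact order $n^{-1/2}$. Two other conditions yield codebooks with redundancy of order $n^{-2/3}$, in one case up to a logarithmic factor.

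## I. Introduction

At a fixed rate, the expected distortion of the best block code of length $n$ exceeds the distortion-rate function by an amount called the redundancy. For finite memoryless sources, under regularity conditions, it has order $(\log n)/n$ [2], [3]. The encoder of such a code selects a nearest codeword.

The likelihood encoder studied by Song, Cuff and Poor [1] instead draws a codeword with probability proportional to its likelihood under a test channel. When the rate exceeds the mutual information of that channel, soft covering shows that a random codebook attains the distortion of the channel. Theorem 1 of [1] gives an exponential bound on the excess-distortion probability. Remark 4 there notes that the bound falls short of Marton's exponent [4], and leaves open whether the encoder or the analysis is responsible.

The random codebook is a third possible cause, and no analysis of a random ensemble can rule it out. In this work we prove lower bounds that hold for every codebook. We keep the requirement that the mutual information of the test channel be at most the rate.

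For the equiprobable source with Hamming distortion and symmetric test channels, the bounds are sharp (Theorem 1). No codebook improves on random coding in the exponent, in the central-limit regime, or in the leading constant of the redundancy. The loss in this setting therefore belongs to the encoder.

For general sources we assume a support and rank condition, and we allow every test channel that meets the rate and distortion constraints of the code. The ensemble of [1] then has redundancy $\Omega(n^{-1/2})$. Other codebooks can be polynomially better, but none can beat the order $n^{-2/3}$ (Theorems 2 and 3). For Hamming distortion on $q$ letters and $0<D<(q-1)\min_xP(x)$, the best order is $n^{-1/2}$ if the source $P$ is equiprobable and $n^{-2/3}$ otherwise. Our criteria do not decide the order for every source; Section VI states what remains.

The situation differs from channel coding, where sampling from the posterior at most doubles the error probability of any code [5]. Our converses rest on the fact that resampling a few source symbols preserves the source distribution but moves the sequence away from its codeword. Nearby codewords are therefore accompanied by many slightly worse ones, which the encoder must often select.

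Earlier non-asymptotic analyses of this encoder and its variants [1], [6], [7], and the exact soft-covering exponent [8], concern random codebooks. Optimizing a codebook for a fixed encoding rule is Lapidoth's mismatched rate-distortion problem [9], which concerns first-order performance under deterministic rules. Kanabar and Scarlett [10] showed that superposition codebooks help there, and we borrow that idea in Section V. The view of a random codebook as a random energy model is developed in [11]. The factor two in our achievability proof is the known halving of that model's partition function at the critical temperature [12].

Section II fixes notation. Section III treats the equiprobable source. Section IV proves the general converse, and Section V constructs codebooks that meet it. Section VI concludes.

## II. Preliminaries

### A. Notation

The alphabets $\mathcal X,\mathcal Y$ are finite, and the source is i.i.d. with a strictly positive law $P$. The distortion measure $d$ is finite, and $d(x^n,y^n)$ is its per-letter average. Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $\mathrm{KL}$ is relative entropy. We write $I(V)$ for the mutual information of a joint law $V$, and $\varphi,\Phi$ for the standard normal density and distribution function.

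The index $T$ is uniform on $\{1,\dots,n\}$ and independent of everything else. Positive constants $c,C$ may change from line to line. They never depend on $n$, the codebook or the test channel.

### B. The Likelihood Encoder

A codebook is a nonempty list $y^n(1),\dots,y^n(L)$, with repetitions allowed. A test distribution $\bar P$ is a law on $\mathcal X\times\mathcal Y$ with $X$-marginal $P$. Its $Y$-marginal is $\bar Q$, and its test channel is $W=\bar P_{X|Y}$. The likelihood encoder selects $M$ according to
$$
\mathbb P[M=m\mid X^n=x^n]\ \propto\ \prod_{t=1}^nW(x_t|y_t(m)),\tag{1}
$$
with any convention if all likelihoods vanish. The decoder outputs $Y^n=y^n(M)$.

### C. Regular Rates

**Definition 1.** A rate $R>0$ is *regular* if there are $\lambda>0$ and a strictly positive law $Q^*$ on $\mathcal Y$ such that
$$
P^*(x,y)=\frac{P(x)Q^*(y)e^{-\lambda d(x,y)}}{z(x)},\qquad z(x)=\sum_yQ^*(y)e^{-\lambda d(x,y)},
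$$
has $Y$-marginal $Q^*$ and mutual information $R$, and the matrix $[e^{-\lambda d(x,y)}]$ has rank $|\mathcal Y|$.

This is the usual parametric solution of the rate-distortion problem, with a support and rank condition added. Put $D=\mathbb E_{P^*}d$, $W^*=P^*_{X|Y}$ and
$$
\imath^*(x;y)=\log\frac{W^*(x|y)}{P(x)}=-\lambda d(x,y)-\log z(x).
$$
We extend $\imath^*$ additively to sequences. Every $V$ with $X$-marginal $P$ satisfies
$$
I(V)-R+\lambda(\mathbb E_Vd-D)=\mathrm{KL}(V\|V_YW^*)\ge c\|V-P^*\|^2.\tag{2}
$$
Both sides of the equality equal $I(V)-\mathbb E_V\imath^*$. The inequality follows from Pinsker's inequality, since taking $X$-marginals and using the rank condition gives $\|V_Y-Q^*\|\le C\|V-V_YW^*\|$. In particular, $D$ is the distortion-rate function at $R$.

For Hamming distortion on $q$ letters, $R(D)$ is regular whenever $0<D<(q-1)\min_xP(x)$. Then $W^*$ is the symmetric channel with error probability $D$.

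Finally, consider any encoder with at most $e^{nR}$ codewords, and let $\xi=nR-\imath^*(X^n;Y^n)$. For each fixed word $y^n$ we have $\mathbb Ee^{\imath^*(X^n;y^n)}=1$. The formula for $\imath^*$ and a union bound therefore give
$$
\mathbb E\xi=\lambda n\big(\mathbb Ed(X^n,Y^n)-D\big),\qquad \mathbb P[\xi\le-t]\le e^{-t}.\tag{3}
$$

## III. The Equiprobable Source

### A. Problem Setup and Result

Let $P$ be uniform on $q\ge2$ letters and let $d$ be Hamming distortion. Fix $0<D<1-1/q$, and put $R=R(D)$ and $\sigma^2=D(1-D)$. The test channel is symmetric with error probability $\delta\in[D,1)$; a smaller $\delta$ would have mutual information above $R$. Let $K=nd(X^n,Y^n)$, so that $\xi=\lambda(K-nD)$.

**Theorem 1.** *With infima taken over all such $\delta$ and all codebooks of size at most $e^{nR}$, the likelihood encoder satisfies the following.*

*(a) For every $t>0$,*
$$\inf\mathbb P[K>nD+t\sigma\sqrt n]\to2(1-\Phi(t)).$$

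*(b)* $\inf\mathbb EK=nD+(1+o(1))\,\sigma\sqrt{2n/\pi}$.

*(c) For every $D'\in(D,1-1/q)$,*
$$-\frac1n\log\inf\mathbb P[K>nD']\to D'\log\frac{D'}D+(1-D')\log\frac{1-D'}{1-D}.$$

*All three are attained on average by a uniformly random codebook of size $\lfloor e^{nR}\rfloor$ with $\delta=D$.*

### B. Converse Proof

#### 1) High-level outline

Let $n_k(x)$ count the codewords at Hamming distance $k$ from $x\in\mathcal X^n$. Put
$$s_k=\binom nk(q-1)^k,\qquad a_k(x)=n_k(x)/s_k.$$
Given $x$, the law of $K$ is proportional to $n_k(x)\,[\delta/((q-1)(1-\delta))]^k$. It is stochastically increasing in $\delta$, so we may take $\delta=D$. Then
$$
\mathbb P[K=k\mid X^n=x]\propto b(k)a_k(x),\tag{4}
$$
where $b$ is the Binomial$(n,D)$ mass function.

We show that, for every codebook, the density $a_k(x)$ cannot decrease with $k$ in a suitable average sense. By (3), it usually vanishes for $k$ appreciably below $nD$. The best possible law of $K$ is thus the upper half of the binomial.

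#### 2) Proof

Let each coordinate of a sequence be resampled uniformly at rate one. Its distance from a fixed word is a birth-death chain with upward rate $(n-l)(1-1/q)$ and downward rate $l/q$ in state $l$. The transition probabilities of this chain satisfy $s_kp_\tau(k,l)=s_lp_\tau(l,k)$.

**Lemma 1.** *Fix $k$, a random time $\tau$ and $\epsilon\in(0,1)$. Put $\pi(l)=\mathbb Ep_\tau(k,l)$, and suppose that $\pi(G)\ge1-\epsilon^8$. For every codebook there is a set $A\subseteq\mathcal X^n$ of probability at least $1-2\epsilon$ such that, for uniform $X\in\mathcal X^n$ and with $0/0=0$,*
$$
\mathbb E\left[\mathbf 1_A(X)\frac{a_k(X)}{\sum_{l\in G}\pi(l)a_l(X)}\right]\le(1-\epsilon)^{-4}.
$$

*Proof.* Take $X$ independent of $\tau$, and obtain $X'$ by running the process from $X$ for time $\tau/2$. Given $\tau$, the pair $(X,X')$ is exchangeable. Put $Z=(\tau,X')$ and
$$J_\tau=\{j:p_{\tau/2}(j,G)\ge1-\epsilon^4\}.$$
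Markov's inequality gives $\mathbb Ep_{\tau/2}(k,J_\tau)\ge1-\epsilon^4$.

Let $l_m$ and $j_m$ be the distances of codeword $m$ from $X$ and $X'$. Define
$$
f=\sum_m\frac{\mathbf 1\{l_m=k,\ j_m\in J_\tau\}}{s_k},\qquad
\omega_m=\frac{p_{\tau/2}(k,j_m)}{s_{j_m}}\mathbf 1\{j_m\in J_\tau\},
$$
$$
w=\sum_m\omega_m,\qquad g=\sum_m\omega_m\mathbf 1\{l_m\in G\}.
$$
Reversibility and the semigroup property give
$$
\mathbb E[f\mid Z]=w,\qquad \mathbb E[g\mid X]\le v(X):=\sum_{l\in G}\pi(l)a_l(X).
$$
In particular, $\mathbb E[f/w]\le1$. By the choice of $J_\tau$,
$$
f\le a_k(X),\quad \mathbb E[f\mid X]\ge(1-\epsilon^4)a_k(X),\qquad g\le w,\quad \mathbb E[g\mid Z]\ge(1-\epsilon^4)w.
$$
Hence the event
$$E=\{f\ge(1-\epsilon^2)a_k(X),\ g\ge(1-\epsilon^2)w\}$$
has probability at least $1-2\epsilon^2$. The set $A=\{x:\mathbb P[E\mid x]\ge1-\epsilon\}$ then has probability at least $1-2\epsilon$.

Let $x\in A$ with $a_k(x)>0$. Given $X=x$, on $E$ we have $f>0$, and so $w>0$ almost surely. By Cauchy–Schwarz,
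$$
(1-\epsilon)^2\le\mathbb E[w\mathbf 1_E\mid x]\;\mathbb E[\mathbf 1_E/w\mid x]\le\frac{v(x)\,\mathbb E[f/w\mid x]}{(1-\epsilon^2)^2\,a_k(x)}.
$$
Rearranging and averaging over $x$ proves the lemma. ∎

We apply the lemma as follows. Fix a threshold $k_*$ and a set $\mathcal K$ of integers in $[0,k_*]$. Suppose that:

- with probability $1-o(1)$, no codeword has its distance from $X^n$ in $[0,k_*]\setminus\mathcal K$;
- for each $k\in\mathcal K$ there are $\tau$ and $G\subseteq(k_*,n]$ such that $\pi(G)\ge1-n^{-16}$ and $\pi\le\beta b$ on $G$.

Put $F_-=\sum_{k\in\mathcal K}b(k)a_k$ and $F_+=\sum_{l>k_*}b(l)a_l$. Intersect the event in the first condition with the at most $n+1$ sets given by Lemma 1 for $\epsilon=n^{-2}$. The intersection $A$ has probability $1-o(1)$, and
$$\mathbb E[\mathbf 1_AF_-/F_+]\le(1+o(1))\,\beta\, b(\mathcal K).$$
On $A$, (4) gives $\mathbb P[K>k_*\mid x]=1/(1+F_-/F_+)$. Jensen's inequality yields
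$$
\mathbb P[K>k_*]\ge\frac{1-o(1)}{1+\beta\, b(\mathcal K)}.\tag{5}
$$

To choose $\tau$, note that the chain started at $k$ is, at time $\tau$, a sum of $n$ independent indicators. Its variance is at most $n\tau$, and its mean is
$$
k+(1-e^{-\tau})\big(n(1-1/q)-k\big).\tag{6}
$$

**Part (c).** Let $k_*=nD'$, and let $\mathcal K$ contain all $k\le k_*$. Choose a deterministic $\tau$ that makes (6) equal to $nD'+n^{2/3}$, and take $G=(nD',nD'+2n^{2/3}]$. Hoeffding's inequality gives the required bound on $\pi(G)$. Take $\beta=1/\min_Gb$. By Stirling's formula, $n^{-1}\log\beta$ tends to the stated exponent, and (5) proves the converse.

**Part (a).** Put $z_l=(l-nD)/(\sigma\sqrt n)$ and $\theta=1-1/q-D$. Fix a small $\gamma>0$, let $k_*=nD+t\sigma\sqrt n$, and take
$$\mathcal K=\{k:-\gamma\le z_k\le t\},\qquad G=\{l:t<z_l\le1+1/\gamma\}.$$
The first condition follows from (3), applied to the nearest-codeword encoder.

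Let $\zeta$ be a standard normal variable conditioned on $[t+\gamma,1/\gamma]$, and let $c_\gamma=\Phi(1/\gamma)-\Phi(t+\gamma)$. For $k\in\mathcal K$ take
$$\tau=\frac{\sigma(\zeta-z_k)}{\theta\sqrt n}.$$
Given $\zeta$, the mean (6) is $nD+\zeta\sigma\sqrt n+O(1)$ and the variance is $O(\sqrt n)$. By Bernstein's inequality, a deviation larger than $n^{1/3}$ has probability $O(e^{-cn^{1/6}})$. Thus $\pi(G)\ge1-n^{-16}$ for large $n$.

It remains to bound $\pi$ pointwise. Let $H_l=\int_0^1p_u(k,l)\,du$. The net flow of probability from $l$ to $l+1$ during $[0,1]$ is at most one, so
$$(n-l)(1-1/q)H_l-\frac{l+1}qH_{l+1}\le1.$$
For $l=nD+O(\sqrt n)$, the two coefficients are $n(1-D)(1-1/q)$ and $nD/q$ up to $O(\sqrt n)$. These leading terms differ by $n\theta>0$. Iterating $\lceil\sqrt n\rceil$ times and using $H\le1$ gives $H_l\le(1+o(1))/(n\theta)$ on $G$.

Up to an error $O(e^{-cn^{1/6}})$, only values $\zeta=z_l+O(n^{-1/6})$ contribute to $\pi(l)$. At these values the density of $\tau$ is at most $(1+o(1))\theta\sqrt n\,\varphi(z_l)/(\sigma c_\gamma)$. The de Moivre–Laplace theorem now gives, uniformly in $k\in\mathcal K$ and $l\in G$,
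$$\pi(l)\le(1+o(1))\frac{\varphi(z_l)}{c_\gamma\sigma\sqrt n}=(1+o(1))\frac{b(l)}{c_\gamma}.$$
By (5), the lower limit in (a) is at least $c_\gamma/(c_\gamma+\Phi(t)-\Phi(-\gamma))$. This tends to $2(1-\Phi(t))$ as $\gamma\to0$.

**Part (b).** By (3), $\mathbb E(K-nD)^-\le1/\lambda$. For the positive part, use (a), Fatou's lemma and $\int_0^\infty2(1-\Phi(t))\,dt=\sqrt{2/\pi}$. ∎

### C. Achievability Proof

Draw $L=\lfloor e^{nR}\rfloor$ independent uniform codewords, and fix $x$. Each $n_k(x)$ is binomial, and $\mathbb Ea_k(x)=Lq^{-n}$.

For $nD+n^{1/4}\le k\le n(1-1/q)$, the mean of $n_k(x)$ is at least
$$Le^{-nR(k/n)}/(n+1)\ge e^{cn^{1/4}}.$$
By the Chernoff bound, all these counts exceed $1-1/n$ times their means, except with probability $O(e^{-n^2})$. This range of $k$ has $b$-mass $1/2-o(1)$. Outside the exceptional event, the normalizing sum in (4) is therefore at least $(1/2-o(1))Lq^{-n}$.

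Averaged over the codebook, and uniformly in $k$,
$$\mathbb P[K=k]\le(2+o(1))\,b(k)+O(e^{-n^2}).$$
Summing over the two tails proves (a) and (c). Summing against $(k-nD)^+$ proves (b). ∎

*Remark 1.* The exponent in (c) is the Chernoff term $\eta$ of [1, Theorem 1], evaluated at the optimal test channel. For symmetric test channels, the soft-covering term of that theorem can thus be dropped, while the Chernoff term cannot be improved. The converse in (c) did not even use the bound on the codebook size. Marton's exponent is infinite here.

## IV. General Sources

### A. Problem Setup and Result

Fix a regular rate $R$. We now optimize the test distribution together with the codebook.

**Definition 2.** The *redundancy of the likelihood encoder*, $\Delta_n$, is the infimum of all $r$ for which there are a test distribution with
$$I(\bar P)\le R,\qquad \mathbb E_{\bar P}d\le D+r,$$
and a codebook of size at most $e^{nR}$, such that the encoder (1) has $\mathbb Ed(X^n,Y^n)\le D+r$.

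The conditions on $\bar P$ are those of [1, Section III] for target distortion $D+r$, with equality allowed. For a law $\nu$ on $\mathcal Y$, define
$$
\Psi(\nu)=\sum_xP(x)\frac{\sum_y\nu(y)e^{-\lambda d(x,y)}d(x,y)}{\sum_y\nu(y)e^{-\lambda d(x,y)}}.
$$
This is the distortion at blocklength one when the test channel is $W^*$ and the codewords have frequencies $\nu$. Note that $\Psi(Q^*)=D$.

**Theorem 2.** *Let $R$ be regular.*

*(a) $\Delta_n=\Omega(n^{-2/3})$.*

*(b) If $\Psi(\nu)\ge D+c_0\|\nu-Q^*\|^2$ for some $c_0>0$ and all $\nu$, then $\Delta_n=\Omega(n^{-1/2})$.*

### B. Converse Proof

#### 1) High-level outline

A code with redundancy $r$ confines $\xi$ to a window of width about $nr$. Resampling a large multiple of $nr$ source symbols pushes $\xi$ out of this window. On the other hand, the form of the likelihood encoder limits how much resampling can change the joint law of source and message. Comparing the two effects bounds $r$ from below.

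#### 2) Proof

Obtain $\tilde X^n$ from $X^n$ by replacing each symbol, independently with probability $\eta$, by a fresh sample from $P$. Let $V$ be the law of $(X_T,Y_T)$. Then $(\tilde X_T,Y_T)$ has law $V_\eta=(1-\eta)V+\eta\,P\times V_Y$. Put $J(V)=\mathrm{KL}(V\|V_YW)$.

**Lemma 2.** *For every strictly positive $W$ and every codebook,*
$$\mathrm{KL}(P_{\tilde X^nM}\|P_{X^nM})\le n\,[J(V_\eta)-J(V)].$$

*Proof.* Let $\imath=\log(W/P)$. The logarithm of the probability in (1) is $\imath(x^n;y^n(m))-\log Z(x^n)$ for a normalizing function $Z$. Since $X^n$ and $\tilde X^n$ have the same law, the two expectations of $\log Z$ cancel, and
$$
\mathrm{KL}(P_{\tilde X^nM}\|P_{X^nM})=n(\mathbb E_V\imath-\mathbb E_{V_\eta}\imath)-\big[H(M|\tilde X^n)-H(M|X^n)\big].
$$
The bracket equals $I(M;X^n|\tilde X^n)$. As in the Wyner–Ziv converse [13],
$$
I(M;X^n|\tilde X^n)\ge nH(X_T|\tilde X_T)-nH(X_T|\tilde X_T,Y_T)=n[I(V)-I(V_\eta)].
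$$
The lemma follows from $J(V)=I(V)-\mathbb E_V\imath$. ∎

Take $r$, $\bar P$ and a codebook as in Definition 2. We may assume that $r$ is below a small constant $r_0$. Since $nI(V)\le I(X^n;M)\le nR$, inequality (2) gives
$$
\|V-P^*\|+\|\bar P-P^*\|\le C\sqrt r.\tag{7}
$$
Thus $V$, $V_\eta$ and $W$ are bounded away from zero, and $\|W-W^*\|\le C\sqrt r$. Taylor's theorem gives $J(V_\eta)-J(V)\le\eta\Gamma+C\eta^2$, where
$$
\Gamma=\sum_{x,y}\big[P(x)V_Y(y)-V(x,y)\big]\log\frac{V(x,y)}{W(x|y)}.
$$
The bracket has zero marginals. Adding a function of $x$ alone or of $y$ alone to the logarithm therefore leaves $\Gamma$ unchanged.

Put $N=1+\lambda nr$. By (3), $\mathbb E\xi^+\le N$, so $\mathbb P[\xi>10N]\le0.1$.

Take $\eta=\kappa N/(nR)$ for a large constant $\kappa$. This is at most one when $r_0$ is small and $n$ is large. Let $\tilde\xi=nR-\imath^*(\tilde X^n;Y^n)$. Because $\sum_xP(x)\imath^*(x;y)\le0$ for every $y$,
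$$
\mathbb E[\tilde\xi\mid X^n,M]\ge(1-\eta)\xi+\kappa N,\qquad \mathrm{Var}(\tilde\xi\mid X^n,M)\le C\kappa N.
$$
By (3), the event $\xi>-3$ has probability at least $0.95$. On this event, Chebyshev's inequality bounds the conditional probability of $\tilde\xi\le10N$ by $C\kappa/(\kappa-13)^2$. For large $\kappa$ we obtain $\mathbb P[\tilde\xi>10N]\ge0.9$.

Pinsker's inequality now shows that the divergence in Lemma 2 exceeds one. Hence
$$
1\le CN\big(|\Gamma|+N/n\big).\tag{8}
$$

**Part (a).** By (7), $V(x,y)/W(x|y)=Q^*(y)(1+O(\sqrt r))$. So $|\Gamma|\le C\sqrt{N/n}$, and (8) gives $N\ge cn^{1/3}$.

**Part (b).** We improve the estimate to $\Gamma=O(r)$ by leaving out one coordinate, as in the cavity method [14]. Define the random law
$$\nu_t(y)\propto\sum_{m:\,y_t(m)=y}\ \prod_{s\ne t}W(X_s|y_s(m)).$$
It is independent of $X_t$, and $\mathbb P[Y_t=y\mid X^n]\propto\nu_t(y)W(X_t|y)$. With $\nu=\nu_T$ and $(\nu W)(x)=\sum_y\nu(y)W(x|y)$, it follows that
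$$
\frac{V(x,y)}{W(x|y)}=\mathbb E\left[\nu(y)\cdot\frac{P(x)}{(\nu W)(x)}\right].\tag{9}
$$

Define $\Psi_W$ like $\Psi$, with $W(x|y)$ in place of $e^{-\lambda d(x,y)}$. Then $\Psi_{W^*}=\Psi$, and by smoothness $\Psi_W-\Psi$ is $C\sqrt r$-Lipschitz on the simplex. We also have three bounds:

- $\mathbb E\Psi_W(\nu)=\mathbb E_Vd\le D+r$, by (9);
- $\Psi_W(\bar Q)=\mathbb E_{\bar P}d\ge D$, by (2);
- $\Psi(\bar Q)\le D+Cr$, by (7), since $Q^*$ is an interior minimum.

Together they give
$$
r\ge\mathbb E\Psi_W(\nu)-\Psi_W(\bar Q)\ge c_0\,\mathbb E\|\nu-Q^*\|^2-C\sqrt r\,\mathbb E\|\nu-Q^*\|-Cr.
$$
Therefore $\mathbb E\|\nu-Q^*\|^2\le Cr$.

The two factors in (9) are Lipschitz functions of $\nu$, so their covariance is $O(r)$. Their means are bounded away from zero. The logarithm of (9) is thus a function of $y$, plus a function of $x$, plus $O(r)$. Hence $|\Gamma|\le CN/n$, and (8) gives $N\ge c\sqrt n$. ∎

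*Remark 2.* At every regular rate, the ensemble of [1] has $r=\Omega(n^{-1/2})$ for any test distribution allowed by Definition 2. Here $L=\lfloor e^{nR}\rfloor$ words are drawn i.i.d. from $\bar Q$, and the distortion is averaged over the codebook.

To see this, assume $r\le r_0$. Jensen's inequality, used as in [6], shows that the averaged law of $(X^n,Y^n)$ is at least $\bar P^n/(1+e^{\imath}/L)$. Under $\bar P^n$, both $\imath$ and $\imath^*$ have mean at most $nR$. The variance of $\imath^*$ is $\Theta(n)$, and that of $\imath-\imath^*$ is $O(nr)$. For small $r_0$, the Berry–Esseen and Chebyshev inequalities give $\bar P^n[\imath\le nR,\ \xi\ge\sqrt n]\ge c$. This event has probability at least $c/3$ under the averaged law, and (3) gives the claim.

## V. Codebooks That Meet the Converse

### A. Result and Examples

**Theorem 3.** *Let $R$ be regular. The following bounds are attained with the test distribution $P^*$.*

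*(a) $\Delta_n=O(n^{-1/2})$.*

*(b) If $Q^*$ is not a critical point of $\Psi$ on the simplex, then $\Delta_n=O(n^{-2/3})$.*

*(c) If $Q^*$ is a critical point at which the Hessian of $\Psi$ on the simplex has a negative eigenvalue, then $\Delta_n=O\big((\log n/n)^{2/3}\big)$.*

**Corollary 1.** *For Hamming distortion on $q$ letters and $0<D<(q-1)\min_xP(x)$, we have $\Delta_n=\Theta(n^{-1/2})$ if $P$ is uniform, and $\Delta_n=\Theta(n^{-2/3})$ otherwise.*

*Proof.* With $a=e^{-\lambda}$,
$$\Psi(\nu)=1-\sum_x\frac{P(x)\nu(x)}{a+(1-a)\nu(x)},$$
which is strongly convex. Since $P(x)/z(x)=W^*(x|x)=1-D$, its partial derivatives at $Q^*$ are $-a(1-D)^2/P(x)$. Thus $Q^*$ is critical exactly when $P$ is uniform. Apply Theorems 2 and 3. ∎

Write $\mathbb E^*$ for expectation under $P^*$. Put $g=d-\mathbb E^*[d\mid X]$ and $v=\mathbb E^*g^2$. We have $v>0$, since otherwise $R=0$. For a function $h(y)$ with $\mathbb E^*h=0$, put $Q_\epsilon=Q^*(1+\epsilon h)$ and $k(x)=\mathbb E^*[h\mid X=x]$. Then
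$$
\Psi(Q_\epsilon)-D=\mathbb E^*\left[\frac{\epsilon gh}{1+\epsilon k}\right]=\epsilon\,\mathbb E^*[gh]-\epsilon^2\,\mathbb E^*[ghk]+O(\epsilon^3).
$$
So in case (b) some $h$ has $\mathbb E^*[gh]<0$, and in case (c) some $h$ has $\mathbb E^*[ghk]>0$.

*Example.* Symmetry alone does not force the order $n^{-1/2}$. Take the uniform source on $\mathbb Z_4$, with distortions $(0,1,4,1)$ for $x-y=0,1,2,3$, and let $e^{-\lambda}=2/3$. Under $P^*$, the difference $X-Y$ has law $(81,54,16,54)/205$. Its Fourier coefficients are nonzero, so the rate is regular. The uniform $Q^*$ is critical by symmetry. For $h(y)=(-1)^y$ we find
$$k(x)=-\tfrac{11}{205}(-1)^x,\qquad \mathbb E^*[ghk]=\frac{11\cdot7128}{205^3}>0.$$
Hence $\Delta_n=n^{-2/3+o(1)}$.

### B. Achievability Proof Using Independent Codewords

#### 1) High-level outline

Shifting the codeword distribution by $\epsilon$ costs $O(\epsilon^2)$ in distortion. A suitable shift also makes the number of codewords grow with their distortion at an exponential rate below $\lambda$ by order $\epsilon$. The encoder then loses only $O(1/(n\epsilon))$. The two costs balance at $\epsilon=n^{-1/3}$.

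#### 2) Proof of (a) and (b)

**Codebook generation.** Draw $L=\lfloor e^{nR}\rfloor$ words i.i.d. from $Q_\epsilon$. In (a), take $\epsilon=0$. In (b), take $\epsilon=n^{-1/3}$ and $\mathbb E^*[gh]<0$.

**Analysis.** Let
$$\Lambda(p,\epsilon,s)=\sum_xp(x)\log\sum_yQ_\epsilon(y)e^{-sd(x,y)}.$$
The equation $s\,\partial_s\Lambda-\Lambda=R$ holds at $(P,0,\lambda)$. At this point $\partial_s^2\Lambda=v$, $\partial_\epsilon\Lambda=0$ and $\partial_\epsilon\partial_s\Lambda=-\mathbb E^*[gh]$. The equation therefore defines a smooth function $s(p,\epsilon)$ near $(P,0)$.

Put $\mu(p,\epsilon)=-\partial_s\Lambda(p,\epsilon,s(p,\epsilon))$ and $\alpha=\lambda-s(p,\epsilon)$. Implicit differentiation gives $\partial_\epsilon s=\mathbb E^*[gh]/v$ and $\partial_\epsilon\mu=0$ at $(P,0)$. Thus
$$
\alpha=-\epsilon\,\mathbb E^*[gh]/v+O(\epsilon^2+\|p-P\|),
$$
$$
\mu=D+(\text{a linear function of }p-P)+O(\epsilon^2+\|p-P\|^2).
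$$
Let $p$ be the type of $X^n$. We may discard types with $\|p-P\|>n^{-2/5}$ at a cost of $O(1/n)$. The average of $\mu$ is then $D+O(\epsilon^2+1/n)$.

Fix a remaining $x^n$, and put $u_m=n(d(x^n,Y^n(m))-\mu)$. The encoder selects $m$ with probability $e^{-\lambda u_m}/Z$, where $Z=\sum_me^{-\lambda u_m}$.

Tilt the law of each codeword letter by $e^{-sd(x_t,\cdot)}$. Under this tilted law, denoted $\mathbb P_s$, the corresponding variable $u$ is a centered sum of $n$ independent bounded terms, with variance $\Theta(n)$. By the choice of $s$, for every $F\ge0$,
$$
\mathbb E\sum_mF(u_m)e^{-\lambda u_m}=Le^{-nR}\,\mathbb E_s[F(u)e^{-\alpha u}].\tag{10}
$$

Let $n^{1/3}\le w\le\sqrt n$. By the Berry–Esseen theorem, every interval of length $w$ has $\mathbb P_s$-probability at most $Cw/\sqrt n$, and $[w,2w]$ has probability at least $cw/\sqrt n$. The part of $Z$ coming from $u_m\in[w,2w]$ therefore has mean at least $cwn^{-1/2}e^{-2|\alpha|w}$. Its variance is at most $e^{-\lambda w}$ times its mean. Since $\alpha=o(1)$, Chebyshev's inequality gives
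$$
Z\ge cwn^{-1/2}e^{-2|\alpha|w}\tag{11}
$$
on an event $E$ of probability at least $1-1/n$. The complement contributes $O(1)$ to $\mathbb Eu_M$.

For (a), take $w=\sqrt n$. By (10), (11) and Hoeffding's lemma,
$$\mathbb E[\mathbf 1_Ee^{u_M/\sqrt n}]\le e^{C(1+n\alpha^2)}.$$
Jensen's inequality gives $\mathbb Eu_M\le C\sqrt n(1+n\alpha^2)$. The average of $n\alpha^2$ over the source is $O(1)$, so the distortion is at most $D+O(n^{-1/2})$.

For (b), take $w=n^{1/3}$, so that $c\le\alpha w\le C$. Splitting $[0,\infty)$ into intervals of length $w$ gives $\mathbb E_s[u^+e^{-\alpha u}]\le Cw^2/\sqrt n$. By (10) and (11), $\mathbb Eu_M\le Cw$. The distortion is at most $D+O(\epsilon^2+w/n)=D+O(n^{-2/3})$.

In both cases some codebook does at least as well as the average. ∎

### C. Achievability Proof Using Superposition

#### 1) High-level outline

When $Q^*$ is critical, shifting the codeword distribution has no first-order effect. We instead group the codewords around centers. The limited number of centers caps a second mutual information, which the encoder would have to raise in order to move cheaply to higher distortion.

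#### 2) Proof of (c)

Choose $h$ with $\mathbb E^*[ghk]>0$. For a small fixed $\gamma>0$, extend $P^*$, and with it $\mathbb E^*$, to
$$S^*(x,u,y)=P^*(x,y)\,\frac{1+u\gamma h(y)}2,\qquad u\in\{-1,1\}.$$
The information density of $(X,U)$ is $\jmath(x,u)=\log(1+u\gamma k(x))$. Since $\mathbb E^*[g\mid X]=0$,
$$\mathbb E^*[g\jmath]=\gamma^2\,\mathbb E^*[ghk]+O(\gamma^4)>0.$$
Put $\theta=v/\mathbb E^*[g\jmath]$ and $f=g-\theta(\jmath-\mathbb E^*[\jmath\mid X])$. Then $\mathbb E^*[f\mid X]=0$ and $\mathbb E^*[fd]=0$.

Let $\epsilon=(\log n/n)^{1/3}$ and
$$S=S^*(1+\epsilon f+\kappa\epsilon^2g)+O(1/n).$$
The last term is $P(x)$ times a function of $(u,y)$ with zero sum, chosen to make $S_{UY}$ an $n$-type. Then $S_X=P$ and $\mathbb E_Sd=D+\kappa v\epsilon^2+O(1/n)$.

The equality in (2) also holds with $(U,Y)$ in place of $Y$. For large $n$, its divergence term at $S$ is at most $C\epsilon^2$, with $C$ independent of $\kappa$. We may therefore fix $\kappa$ so that
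$$I_S(X;UY)\le R-\epsilon^2.\tag{12}$$

By the choice of $f$, there are functions $a$ and $b$ such that
$$\log S(x,u,y)+\epsilon\theta\log S(x,u)+(\lambda-\epsilon)d(x,y)=a(x)+b(u,y)+O(\epsilon^2).$$
Define
$$\mathcal L(S')=I_{S'}(X;UY)+\epsilon\theta I_{S'}(X;U)+(\lambda-\epsilon)\mathbb E_{S'}d.$$
Suppose that $S'$ has the same $X$- and $UY$-marginals as $S$. Then
$$I_{S'}(X;UY)-I_S(X;UY)=\mathrm{KL}(S'\|S)+\sum(S'-S)\log S,$$
and likewise for $I(X;U)$. Consequently,
$$
\mathcal L(S')-\mathcal L(S)\ge\tfrac12\|S'-S\|^2-C\epsilon^2\|S'-S\|\ge-C\epsilon^4.\tag{13}
$$

**Codebook generation.** Let $B$ be a large constant. Draw $L_1=\lceil n^Be^{nI_S(X;U)}\rceil$ centers independently and uniformly from the type class of $S_U$. For each center, draw $L_2=\lceil n^Be^{nI_S(X;Y|U)}\rceil$ codewords independently and uniformly among those having joint type $S_{UY}$ with it. By (12), $L_1L_2\le e^{nR}$ for large $n$.

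**Analysis.** We first bound the distortion $d_{\min}$ of a nearest codeword. Except with probability $O(1/n)$, the source type $p$ satisfies $\|p-P\|^2\le C\epsilon^3$.

The functions $d$ and $\jmath$ are linearly independent modulo functions of the form $a(x)+b(u,y)$. Indeed, $k$ is nonconstant, so comparing $u=1$ with $u=-1$ forces the coefficient of $\jmath$ to vanish. Then $R>0$ forces that of $d$ to vanish.

It follows that, uniformly near $S^*$, the derivatives of $I(X;UY)$ and $I(X;U)$ are linearly independent on perturbations with zero $X$- and $UY$-marginals. We can therefore correct the perturbation $(p-P)\times S_{UY}$, linearly and boundedly in $p-P$, so that both derivatives at $S$ vanish.

Add this perturbation to $S$, and round to an $n$-type $S_p$ with marginals $p$ and $S_{UY}$. This is possible because a matrix with integer row and column sums can be rounded entrywise without changing those sums. Both mutual informations of $S_p$ are within $O(\epsilon^3)$ of those of $S$. Its distortion is $\mathbb E_Sd$, plus a linear function of $p-P$, plus $O(1/n)$.

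Fix a source sequence of type $p$. By the standard type estimates [15, Ch. 2], a center forms the joint type $(S_p)_{XU}$ with it with probability at least $n^{-C}e^{-nI_S(X;U)}$. A codeword of such a center completes the type $S_p$ with probability at least $n^{-C}e^{-nI_S(X;Y|U)}$. For $B\ge C+1$, the probability that no codeword does so is at most $2e^{-n}$. Averaging over $p$, we obtain a codebook with
$$\mathbb Ed_{\min}\le\mathbb E_Sd+O(1/n).$$

Now apply the likelihood encoder to this codebook. Let $S'$ be the law of $(X_T,U_T,Y_T)$, where $U^n$ is the center of the selected word, and put $\delta=\mathbb E_{S'}d-\mathbb E_Sd$. By (1),
$$
H(M|X^n)=\lambda n\,\mathbb E_{S'}d+\mathbb E\log\sum_me^{-\lambda nd(X^n,y^n(m))}\ge\lambda n(\mathbb E_{S'}d-\mathbb Ed_{\min}).\tag{14}
$$
We also have $nI_{S'}(X;UY)\le\log(L_1L_2)-H(M|X^n)$ and $nI_{S'}(X;U)\le\log L_1$. Hence
$$I_{S'}(X;UY)\le I_S(X;UY)-\lambda\delta+O(\epsilon^3),\qquad I_{S'}(X;U)\le I_S(X;U)+O(\epsilon^3).$$
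Thus $\mathcal L(S')-\mathcal L(S)\le-\epsilon\delta+O(\epsilon^3)$. Since $S'$ has the marginals required in (13), we conclude that $\delta\le C\epsilon^2$. The distortion is at most $D+O(\epsilon^2)$. ∎

*Remark 3.* Some restriction on the test channel is necessary in Theorems 1 and 2. Suppose that the likelihood of $W^*$ is raised to a fixed power $\beta>1$. Then (14) holds with $\beta\lambda$ in place of $\lambda$, while (2) gives $H(M|X^n)\le\lambda n(\mathbb Ed-D)$. For every codebook of size at most $e^{nR}$, it follows that
$$\mathbb Ed-D\le\frac{\beta}{\beta-1}\,(\mathbb Ed_{\min}-D).$$
The modified encoder therefore loses only a constant factor in redundancy. It is no longer the posterior of the idealized distribution used in [1].

## VI. Conclusion

At every regular rate, a likelihood encoder whose test channel meets the rate and distortion constraints has redundancy $\Omega(n^{-2/3})$, whatever its codebook. For the equiprobable Hamming source with symmetric test channels, random coding is asymptotically optimal for this encoder, and we have found its performance exactly. For the sources of Theorem 3(b) and (c), a designed codebook is polynomially better than the ensemble of [1].

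The order of $\Delta_n$ remains undetermined when $Q^*$ is a critical point of $\Psi$ with positive semidefinite Hessian and the hypothesis of Theorem 2(b) fails. There we have shown only that it lies between $n^{-2/3}$ and $n^{-1/2}$. We also do not know whether the logarithm in Theorem 3(c) is needed.
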